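\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=\textnormal{(\roman*)},leftmargin=*}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\Sym}{\mathbb S}
\newcommand{\Bn}{\mathbb B_*}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
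\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}

\title{Error Bounds and KKT Metric Subregularity\\
in Conic Reformulations of the Nuclear Norm Ball:\\
An Exponential Size Threshold and an Impossibility Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the error bounds of a convex composite problem survive when its nonsmooth term is rewritten, with auxiliary variables and independently of the data, by linear, second-order cone and semidefinite constraints. The problem of projecting onto the nuclear norm ball in $\R^{n\times n}$ satisfies the primal error bound, the dual error bound and KKT metric subregularity for all data. It has a standard semidefinite reformulation of size $2n$.

We prove that, for $n\ge3$, the least size of a reformulation that keeps the primal error bound for all data is exactly $2^n$. Below this size the bound fails at almost every boundary point of rank $r$, for each $2\le r\le n-1$. If all blocks have order less than $2^{n-1}$, its modulus has infinite mean for Gaussian data. For $n\ge5$, no reformulation of any size keeps both error bounds for all data, and none keeps KKT metric subregularity for all data.

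The proofs rest on a rigidity theorem: every closed convex lift of the ball with calm fibers has a local affine section at the boundary. We apply the results to noiseless low-rank recovery, spectral penalties, the convex hull of the rotation group, and primal--dual algorithms.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns error bounds for conic reformulations of the problem
\begin{equation}\label{eq:native}
\min_{x\in\E}\ \tfrac12\|x-y\|^2+P(x),
\end{equation}
where $P$ is a proper closed convex function on a Euclidean space $\E$ and $y\in\E$ is the data. A conic solver is not given \eqref{eq:native} itself. It is given an equivalent problem
\begin{equation}\label{eq:lifted}
\min_{x,u}\ \tfrac12\|x-y\|^2+c(x,u)\quad\text{subject to}\quad M(x,u)\in K,
\end{equation}
in which $c$ and $M$ are affine and independent of $y$, and $K$ encodes linear, second-order cone and semidefinite constraints.

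Both problems are instances of the model $f_1(v)+f_2(Av+b)$, for which Li and Li~\cite{LiLi} relate three properties: the primal error bound, the dual error bound, and metric subregularity of the KKT mapping. They show that \eqref{eq:native}, written with $A=I$, has all three for every $P$ and every $y$. These properties depend on the formulation, however, and the convergence rate of a solver depends on those of \eqref{eq:lifted}. For polyhedral $P$, a linear reformulation loses nothing. Can a reformulation that loses nothing always be found, and how large must it be? We answer these questions for the nuclear norm constraint.

\subsection{Related work}

The error-bound approach of Luo and Tseng~\cite{LuoTseng} gives linear convergence for whole problem classes, with no nondegeneracy assumption on the data. For quadratic--polyhedral problems the underlying regularity is Robinson's theorem~\cite{Robinson}. Beyond polyhedrality it can fail. Examples are known for linear matrix inequalities~\cite{Sturm}, nuclear norm regularization~\cite{ZhouSo}, and KKT mappings of conic programs~\cite{CuiSunToh}. Recently, Jiang~\cite{Jiang} and Ding, Lu and Yang~\cite{DingLuYang} linked KKT metric subregularity to the local linear convergence of splitting methods for conic programs. Each of these results concerns a given formulation.

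Some work compares a problem with its lifts. Yu, Li and Pong~\cite{YuLiPong} pass Kurdyka--\L ojasiewicz exponents from a lifted function to its inf-projection, which is the direction opposite to ours. Drusvyatskiy, Pataki and Wolkowicz~\cite{DPW} relate singularity degree to non-exposed faces of a projected cone. That obstruction is absent here, since every face of the nuclear norm ball is exposed. Levin, Kileel and Boumal~\cite{LKB} study which smooth parametrizations preserve local minima and stationary points. Treating matrix norm cones without reformulation was proposed by Ding, Sun and Toh~\cite{DingSunToh}, and Cederberg and Boyd~\cite{CederbergBoyd} report large speedups from doing so.

The size of lifts is the subject of extension complexity~\cite{Yannakakis,GPT}. Lower bounds are known for general semidefinite lifts of some polytopes~\cite{LRS} and for equivariant lifts~\cite{FSP}. The nuclear norm ball $\Bn\subset\R^{n\times n}$ has the small lift
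\begin{equation}\label{eq:standard}
\begin{pmatrix}Y_1&X\\X^\top&Y_2\end{pmatrix}\succeq0,\qquad \tr Y_1+\tr Y_2=2 .
\end{equation}
The result closest to ours is due to Saunderson, Parrilo and Willsky~\cite[Theorems~1.2 and~1.4]{SPW}. They describe $\Bn$ \emph{without} auxiliary variables by two strictly feasible linear matrix inequalities of order $2^{n-1}$, and prove that size $2^n$ is optimal among such descriptions. This alone says nothing about error bounds. The $\ell_1$ ball also needs size $2^n$ without auxiliary variables, yet it has a linear reformulation of size $2n+1$ that keeps all three properties. We know of no earlier lower bound on the size of reformulations that keep these error bounds.

\subsection{Main contributions and outline}

Let $P$ be the indicator of $\Bn$. The size of a reformulation is the sum of the orders of its blocks. The numbers of equations and auxiliary variables are unrestricted.

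Our first main result, Theorem~\ref{thm:primal}, gives the exact cost of the primal error bound. For $n\ge3$, the least size at which it can hold for all $y$ is $2^n$. Below this size it fails for almost every $y$ of nuclear norm one and any fixed rank between $2$ and $n-1$. Such data form a null set in $\R^{n\times n}$, but they affect the average case. If every block has order less than $2^{n-1}$, the error-bound modulus has infinite mean for Gaussian $y$.

Our second main result, Theorem~\ref{thm:kkt}, holds for all sizes. For $n\ge5$, no reformulation has both the primal and the dual error bound for all $y$, and none has a metrically subregular KKT mapping for all $y$. Each of the two bounds can be kept on its own.

Both results come from a statement about arbitrary closed convex lifts (Theorem~\ref{thm:section} and Proposition~\ref{prop:rigid}). An error bound makes the fibers of the lift calm. For the nuclear norm ball, calmness allows the auxiliary variables to be chosen as affine functions of $x$ on a piece of the boundary, so they cannot shorten the description there.

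Section~\ref{sec:prelim} fixes the setting and passes from error bounds to lifts. Section~\ref{sec:main} contains the main results, Section~\ref{sec:app} their applications, and Section~\ref{sec:conclusion} the conclusions. Auxiliary results are proved in the appendices.

\subsection{Notation}

Spaces are finite-dimensional and Euclidean, and matrices carry the Frobenius norm $\|\cdot\|$. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, $\|\cdot\|_*$ for the nuclear norm, $\|\cdot\|_{\op}$ for the spectral norm, and $\Sym^N_+\subset\Sym^N$ for the cone of real positive semidefinite matrices. We use the embedded submanifolds
\[
\Sigma_r:=\{X:\|X\|_*=1,\ \rank X=r\},\qquad
\Sigma_{\op}:=\{X:1=\sigma_1(X)>\sigma_2(X)\}
\]
of a space of square matrices. The words ``open'' and ``meager'' refer to the topology of the manifold in question. The symbols $\delta_C$, $N_C$, $\aff C$ and $\ri C$ denote the indicator, normal cone, affine hull and relative interior of a convex set $C$. The dual cone of $K$ is $K^*$, and the conjugate of $P$ is $P^*$.

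\section{Preliminaries and problem setting}\label{sec:prelim}

We first define reformulations and their error bounds. We then extract the geometric property that an error bound imposes on a reformulation.

\subsection{Conic reformulations and the reduced KKT mapping}

\begin{definition}[Conic reformulation]
A \emph{standard cone} is a product $K=\{0\}^p\times K_1\times\dots\times K_q$ in which each block $K_i$ is either $\Sym_+^{N_i}$ or a second-order cone. In the second case we set $N_i:=2$. The \emph{size} of $K$ is $\sum_iN_i$, and its \emph{block size} is $\max_iN_i$. A \emph{conic reformulation} of $P$ consists of a standard cone $K$ and affine maps $c,M$ on $\E\times\R^m$ such that
\[
P(x)=\inf\{c(x,u):M(x,u)\in K\}\qquad\text{for all }x\in\E .
\]
\end{definition}

Write $v=(x,u)$, $f_y(v):=\frac12\|x-y\|^2+c(v)$ and $\ell_y(v,z):=f_y(v)-\ip z{M(v)}$. The primal problem and its dual, in minimization form, are
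\begin{align}
\min_v\ F_y(v)&:=f_y(v)+\delta_K(M(v)),\tag{P}\\
\min_z\ d_y(z)&:=\delta_{K^*}(z)-\inf_v\ell_y(v,z).\tag{D}
\end{align}
Denote their solution sets by $\mathcal V_y,\Lambda_y$ and their optimal values by $F_y^\star,d_y^\star$. Up to the sign of the multiplier, the reduced KKT mapping of~\cite{LiLi} is the maximal monotone mapping
\[
\mathcal T_y(v,z):=\bigl(\nabla_v\ell_y(v,z),\ M(v)+N_{K^*}(z)\bigr).
\]

\begin{assumption}[Solvability]\label{ass:basic}
The set $\mathcal S_y:=\mathcal T_y^{-1}(0)$ is nonempty for every $y$.
\end{assumption}

Every reformulation below is required to satisfy this assumption. It is equivalent to the standing assumption of~\cite{LiLi}, and it gives $\mathcal S_y=\mathcal V_y\times\Lambda_y$ and $F_y^\star+d_y^\star=0$. It holds if the infimum defining $P$ is attained whenever finite and $M(v)\in\ri K$ for some $v$.

For $x\in\operatorname{dom}P$ and $w\in\operatorname{dom}P^*$, define
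\begin{align*}
\mathcal U(x)&:=\{u:M(x,u)\in K,\ c(x,u)=P(x)\},\\
\mathcal Z(w)&:=\{z\in K^*:c(v')-\ip z{M(v')}=\ip w{x'}-P^*(w)\text{ for all }v'=(x',u')\}.
\end{align*}
These sets factor the Fenchel--Young gap in the manner of~\cite{Yannakakis,GPT}:
\begin{equation}\label{eq:factor}
\ip z{M(x,u)}=P(x)+P^*(w)-\ip wx\qquad\text{for }u\in\mathcal U(x),\ z\in\mathcal Z(w).
\end{equation}

\subsection{Residual mappings and error bounds}

As in~\cite{LiLi}, we use the residuals
\[
r_P(v):=\proj_{M^{-1}(K)}\bigl(v-\nabla f_y(v)\bigr)-v,\qquad r_D(z):=\dist(0,\partial d_y(z)).
\]

\begin{definition}[Error bounds]
Let $(\bar v,\bar z)\in\mathcal S_y$. The \emph{primal error bound} at $\bar v$, the \emph{dual error bound} at $\bar z$, and \emph{KKT metric subregularity} at $(\bar v,\bar z)$ mean, respectively, that for some $\kappa>0$
\begin{gather*}
\dist(v,\mathcal V_y)\le\kappa\|r_P(v)\|,\qquad \dist(z,\Lambda_y)\le\kappa\, r_D(z),\\
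\dist((v,z),\mathcal S_y)\le\kappa\dist(0,\mathcal T_y(v,z))
\end{gather*}
near the point in question. The \emph{primal modulus} $\kappa_P(y)\in[0,\infty]$ is the infimum of the constants with which the primal error bound holds at every point of $\mathcal V_y$.
\end{definition}

These are the local error bounds of~\cite{LiLi}. The Luo--Tseng error bounds imply them~\cite[Section~2.3]{LiLi}, so our negative results cover the Luo--Tseng bounds too. We say that a convex function $h$ has \emph{quadratic growth} with constant $\mu>0$ at a minimizer if $h\ge\min h+\mu\dist(\cdot,\arg\min h)^2$ near that minimizer.

\subsection{Relations between error bounds and regular lifts}

\begin{definition}[Regular lift]
A \emph{lift} of a convex set $C\subset\E$ is a closed convex set $Q\subset\E\times\R^m$ whose projection to $\E$ is $C$. Its fibers are $Q(x):=\{u:(x,u)\in Q\}$. It is \emph{regular} at $x\in C$ if, for some $\kappa$,
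\begin{equation}\label{eq:regular}
\dist(u',\aff Q(x))\le\kappa\|x'-x\|\qquad\text{for all }(x',u')\in Q .
\end{equation}
A \emph{conic lift} is a lift given as the preimage of a standard cone under an affine map. Its size and block size are those of the cone.
\end{definition}

Regularity is a weak form of calmness of the mapping $x\mapsto Q(x)$. Every reformulation contains the following lifts.

\begin{proposition}\label{prop:lifts}
Let $w\in\partial P(x)$ and $y=x+w$. Then $\mathcal V_y=\{x\}\times\mathcal U(x)$ and $\Lambda_y=\mathcal Z(w)$. The sets
\begin{align*}
Q^P_w&:=\{(x',u'):x'\in\partial P^*(w),\ u'\in\mathcal U(x')\},\\
Q^D_x&:=\{(w',z'):w'\in\partial P(x),\ z'\in\mathcal Z(w')\}
\end{align*}
are conic lifts of $\partial P^*(w)$ and $\partial P(x)$ with the same blocks as $K$. On these sets, respectively,
\begin{equation}\label{eq:gaps}
F_y(x',u')-F_y^\star=\tfrac12\|x'-x\|^2,\qquad d_y(z')-d_y^\star=\tfrac12\|w'-w\|^2 .
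\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:A}.\end{proof}

The first two parts of the next result are of a well-known type~\cite{AG,DL,CuiSunToh}. We prove them in the form that we need, with no constraint qualification.

\begin{proposition}[Error bounds imply regularity]\label{prop:growth}
Let $w\in\partial P(x)$, $y=x+w$ and $(\bar v,\bar z)\in\mathcal S_y$.
\begin{enumerate}
\item The primal error bound at $\bar v$ with constant $\kappa$ implies quadratic growth of $F_y$ at $\bar v$ with constant $1/(4\kappa)$. The same holds for the dual error bound and $d_y$ at $\bar z$.
\item KKT metric subregularity at $(\bar v,\bar z)$ implies quadratic growth of $F_y$ at $\bar v$ and of $d_y$ at $\bar z$.
\item If $F_y$ has quadratic growth at $\bar v$, then $Q^P_w$ is regular at $x$. If $d_y$ has quadratic growth at $\bar z$, then $Q^D_x$ is regular at $w$.
\end{enumerate}
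\end{proposition}
\begin{proof}See Appendix~\ref{app:A}.\end{proof}

\section{Regular lifts and error bounds for the nuclear norm ball}\label{sec:main}

We first show that regular lifts over a rigid manifold have affine sections. One such section gives the size bound. A primal section and a dual section together give the impossibility theorem.

\subsection{Regularity implies an affine section}

\begin{definition}[Rigidity]
Let $\Sigma$ be a smooth embedded submanifold of $\E$ contained in a convex set $C$, and let $\Omega\subset\Sigma$ be nonempty and open. A function $\phi:C\to\R$ is a \emph{flex} over $\Omega$ if there are affine functions $\alpha_x^\pm$, $x\in\Omega$, with uniformly bounded gradients, such that
\[
\alpha_x^-\le\phi\le\alpha_x^+\ \text{ on }C,\qquad \alpha_x^-(x)=\alpha_x^+(x).
\]
We call $\Sigma$ \emph{rigid in $C$} if every flex over any such $\Omega$ agrees with an affine function on a nonempty open subset of $\Omega$.
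\end{definition}

A Euclidean sphere is not rigid in its ball, because every smooth function is a flex. The next theorem needs no conic or algebraic structure.

\begin{theorem}[Affine sections]\label{thm:section}
Let $\Sigma$ be rigid in $C$, and let $Q$ be a lift of $C$ that is regular on a nonmeager subset of $\Sigma$. Then there are a nonempty open set $\Omega\subset\Sigma$ and an affine map $s:\E\to\R^m$ such that $s(x)\in Q(x)$ for all $x\in\Omega$.
\end{theorem}

\begin{proof}
\emph{Step 1: uniform regularity.} For integers $k\ge0$, $j\ge1$ and a point $e\in\mathbb Q^m$, let $R(k,j,e)$ be the set of $x\in\Sigma$ for which there are a point $u_x$ and a $k$-dimensional subspace $H_x$ such that
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\|u_x-e\|\le1/j$;
\item $u_x+h\in Q(x)$ whenever $h\in H_x$ and $\|h\|\le1/j$;
\item $\dist(u'-u_x,H_x)\le j\|x'-x\|$ for all $(x',u')\in Q$.
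\end{enumerate}
The pairs $(u_x,H_x)$ range over a compact set and $Q$ is closed, so $R(k,j,e)$ is closed in $\Sigma$. These countably many sets cover the regular points of $\Sigma$: take $u_x\in\ri Q(x)$ and $H_x=\aff Q(x)-u_x$. Hence one of them contains a nonempty open set $\Omega$. After shrinking, $\Omega$ is connected and there is $\beta$ such that
\begin{equation}\label{eq:curv}
|\ip a{x'-x}|\le\beta\|a\|\|x'-x\|^2
\end{equation}
whenever $x,x'\in\Omega$ and $a$ is normal to $\Sigma$ at $x$.

\emph{Step 2: the subspaces $H_x$ coincide.} Let $x\in\Omega$ and let $g\perp H_x$ be a unit vector. By (c), the finite convex functions $j\|x'-x\|\mp\ip g{u'-u_x}$ attain their minimum over $Q$ at $(x,u_x)$. The optimality conditions give vectors $a^\pm$ of norm at most $j$ with
\begin{equation}\label{eq:sandwich}
\ip{a^-}{x'-x}\le\ip g{u'-u_x}\le\ip{a^+}{x'-x}\qquad\text{for all }(x',u')\in Q .
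\end{equation}
In particular $x$ minimizes $\ip{a^+-a^-}{\cdot}$ over $\Sigma$, so $a^+-a^-$ is normal to $\Sigma$ at $x$. Let $x'\in\Omega$ and let $h\in H_{x'}$ be a unit vector. By (b), we may apply \eqref{eq:sandwich} to $u'=u_{x'}\pm h/j$. With \eqref{eq:curv} this gives
\[
\tfrac2j|\ip gh|\le\ip{a^+-a^-}{x'-x}\le2j\beta\|x'-x\|^2 .
\]
Thus the orthogonal projectors $\Pi_x$ onto $H_x$ satisfy $\|(I-\Pi_x)\Pi_{x'}\|_{\op}\le j^2\beta\|x'-x\|^2$. Since
\[
\Pi_{x'}-\Pi_x=(I-\Pi_x)\Pi_{x'}-\Pi_x(I-\Pi_{x'}),
\]
we obtain $\|\Pi_{x'}-\Pi_x\|_{\op}\le2j^2\beta\|x'-x\|^2$. So $x\mapsto\Pi_x$ has derivative zero and equals a constant $\Pi$ on $\Omega$.

\emph{Step 3: the section.} Choose any $u_x\in Q(x)$ for $x\in C\setminus\Omega$. By \eqref{eq:sandwich}, $x\mapsto\ip g{u_x}$ is a flex over $\Omega$ for every unit vector $g\in\ker\Pi$. Apply rigidity to the vectors of an orthonormal basis of $\ker\Pi$ in turn, shrinking $\Omega$ each time. Then $(I-\Pi)u_x$ agrees on $\Omega$ with an affine map $s_0$. Put $s:=s_0+\Pi e$. For $x\in\Omega$ we have $s(x)=u_x+\Pi(e-u_x)$, which lies in $Q(x)$ by (a) and (b).
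\end{proof}

The following proposition supplies the rigid manifolds that we need.

\begin{proposition}[Rigidity of matrix spheres]\label{prop:rigid}
Let $\E=\R^{n\times n}$ with $n\ge3$.
\begin{enumerate}
\item For $2\le r\le n$, the manifold $\Sigma_r$ is rigid in $\Bn$.
\item Every open subset of $\Sigma_n$ or of $\Sigma_{\op}$ is rigid in every convex set that contains it.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

Part (ii) is a local form of extremality of a convex function in the sense of~\cite{Johansen}, and its proof ends with the classical argument for umbilic hypersurfaces. The proof of (i) uses a differential equation familiar from Liouville's theorem on conformal maps.

\subsection{The primal error bound requires exponential size}

An affine section turns a conic lift into a local description without auxiliary variables. The next lemma bounds the size of such a description. It is a local version of \cite[Theorem~1.4]{SPW} and shares the idea of restricting to diagonal matrices.

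\begin{lemma}\label{lem:degree}
Let $n\ge3$ and $2\le r\le n$, let $\Omega\subset\Sigma_r$ be nonempty and open, and put $\Gamma:=\{X\in\conv\Omega:\|X\|_*=1\}$. Let $C'\subset\R^{n\times n}$ be the preimage of a standard cone $K$ under an affine map. If $\Omega\subset C'$ and $\Gamma\cap\operatorname{int}C'=\emptyset$, then $K$ has block size at least $2^{n-1}$. If moreover $r<n$, then $K$ has size at least $2^n$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

\begin{corollary}\label{cor:size}
Let $n\ge3$ and let $Q$ be a conic lift of $C\subset\R^{n\times n}$.
\begin{enumerate}
\item Suppose that $C=\Bn$ and that $Q$ is regular on a nonmeager subset of $\Sigma_r$, where $2\le r\le n$. Then its block size is at least $2^{n-1}$. If $r<n$, its size is at least $2^n$.
\item Suppose that $C$ coincides with $\rho\Bn$, for some $\rho>0$, in an open ball $D$ centered at a point of $\rho\Sigma_n$. If $Q$ is regular at every point of $C$, then its block size is at least $2^{n-1}$.
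\end{enumerate}
\end{corollary}

\begin{proof}
In (ii), rescale so that $\rho=1$. By Proposition~\ref{prop:rigid}, Theorem~\ref{thm:section} applies to $\Sigma_r$ in case (i) and to $\Sigma_n\cap D$ in case (ii). With the resulting $\Omega$ and $s$, the set $C':=\{X:(X,s(X))\in Q\}$ satisfies $\Omega\subset C'\subset C$. In both cases $\Gamma$ lies in the boundary of $C$, so Lemma~\ref{lem:degree} applies.
\end{proof}

When a conic lift fails to be regular, it fails by at least a square root.

\begin{lemma}\label{lem:flat}
Let $Q$ be a conic lift of $C$ that is not regular at $x\in C$. Then there are $\beta>0$, a point $v_0=(x,u_0)\in Q$, and points $v_t=(x_t,u_t)\in Q$ for small $t>0$, such that $v_t\to v_0$ as $t\downarrow0$ and
\[
\|x_t-x\|\le\beta t^2,\qquad \dist(u_t,\aff Q(x))\ge t/2 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

We can now state the first main result.

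\begin{theorem}[Size threshold]\label{thm:primal}
Let $n\ge3$, and consider conic reformulations of $P=\delta_{\Bn}$.
\begin{enumerate}
\item Suppose that, for every $y$, the primal error bound holds at some point of $\mathcal V_y$. Then the size is at least $2^n$ and the block size is at least $2^{n-1}$. One reformulation attains both values and has $\kappa_P(y)\le1$ for all $y$.
\item Suppose that the size is less than $2^n$ and $2\le r<n$, or that the block size is less than $2^{n-1}$ and $2\le r\le n$. Then, for all $y\in\Sigma_r$ outside a semialgebraic subset of lower dimension, the primal error bound fails at every point of $\mathcal V_y$. Indeed, no inequality $F_y-F_y^\star\ge\mu\dist(\cdot,\mathcal V_y)^\theta$ with $\mu>0$ and $0<\theta<4$ holds near such a point.
\item If the block size is less than $2^{n-1}$ and $y$ has independent standard Gaussian entries, then $\mathbb E\,\kappa_P(y)=\infty$.
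\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:lifts}, $Q:=Q^P_0$ is a conic lift of $\partial P^*(0)=\Bn$ with the blocks of $K$. We prove (ii) first.

(ii) By Corollary~\ref{cor:size}(i), the regular points of $Q$ form a meager subset of $\Sigma_r$. This subset is semialgebraic by the Tarski--Seidenberg theorem, so it has lower dimension. Let $y=x\in\Sigma_r$ be a nonregular point, take $v_t$ from Lemma~\ref{lem:flat}, and let $\bar v\in\mathcal V_y$. For a small fixed $\eta>0$, the points $v'_t:=\bar v+\eta(v_t-\bar v)\in Q$ lie in any prescribed neighborhood of $\bar v$. We have $F_y(v_t')-F_y^\star\le\frac12\eta^2\beta^2t^4$ by \eqref{eq:gaps}, while $\dist(v'_t,\mathcal V_y)\ge\eta t/2$. This excludes growth of order $\theta<4$. By Proposition~\ref{prop:growth}(i), it also excludes the error bound.

(i) The lower bounds follow from (ii) with $r=2$. The description of $\Bn$ in \cite[Theorem~1.2]{SPW} has two blocks of order $2^{n-1}$, is strictly feasible, and has no auxiliary variables. With $c=0$ it gives $r_P(x)=\proj_{\Bn}(y)-x$, so that $\|r_P(x)\|=\dist(x,\mathcal V_y)$.

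(iii) By the proof of (ii), almost every point $x$ of the hypersurface $\Sigma_n$ is nonregular. Fix such a point, with outer unit normal $\nu(x)$, and take $\beta=\beta(x)$ and $v_t$ from Lemma~\ref{lem:flat}. For $y=x+\epsilon\nu(x)$ with $\epsilon>0$, we have $\mathcal V_y=\{x\}\times Q(x)$ and
\[
F_y(v_t)-F_y^\star=\tfrac12\|x_t-x\|^2+\epsilon\ip{\nu(x)}{x-x_t}\le\tfrac12\beta^2t^4+\epsilon\beta t^2 .
\]
If the error bound holds at $v_0$ with constant $\kappa$, the left side is at least $t^2/(16\kappa)$ for small $t$, by Proposition~\ref{prop:growth}(i). Hence
\[
\kappa_P(x+\epsilon\nu(x))\ge\frac1{16\beta(x)\epsilon}.
\]
The function $\kappa_P$ is semialgebraic and therefore measurable. By convexity of $\Bn$, the map $(x,\epsilon)\mapsto x+\epsilon\nu(x)$ is injective on $\Sigma_n\times(0,1)$ and has Jacobian at least one. The Gaussian density is bounded below on its image. Since $\int_0^1d\epsilon/\epsilon=\infty$, Tonelli's theorem gives the claim.
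\end{proof}

\begin{remark}[Rank one is exceptional]
Corollary~\ref{cor:size}(i) is false for $r=1$. In \eqref{eq:standard}, impose $\tr Y_1=\tr Y_2=1$, and let $a,b$ be unit vectors. The compression of the block matrix to $(a,b)^\perp$ is positive semidefinite, with trace at most $2-2a^\top Xb\le2\|X-ab^\top\|$. This compression, the matrix $X$ and the two traces determine $Y_1,Y_2$ linearly. So this lift of size $2n$ is regular at $ab^\top$.
\end{remark}

\subsection{The primal and dual error bounds are incompatible}

A large reformulation can keep the primal error bound. We now show that it must then lose the dual one. For $W\in\R^{(n-2)\times(n-2)}$, write $\widetilde W:=\diag(I_2,W)$. The next lemma exploits bilinear relations on complementary pairs, in the spirit of~\cite{RNPA}.

\begin{lemma}\label{lem:nofactor}
Let $n\ge5$, let $\Omega$ be an open neighborhood in $\Sigma_2$ of $X_0=\diag(\sigma_1,\sigma_2,0,\dots,0)$, where $\sigma_1,\sigma_2>0$, and let $\Theta$ be a nonempty open subset of $\Sigma_{\op}\subset\R^{(n-2)\times(n-2)}$. There are no affine maps $\Phi,\Psi$ into a space $\Sym^N$ such that, for all $X\in\Omega$ and $W\in\Theta$,
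\begin{equation}\label{eq:pair}
\Phi(X)\succeq0,\qquad\Psi(W)\succeq0,\qquad\ip{\Psi(W)}{\Phi(X)}=1-\ip{\widetilde W}X .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that such maps exist. Since $\ip{\widetilde W}{X_0}=1$, we have $\Psi(W)\Phi(X_0)=0$ on $\Theta$. Let $\Pi$ be the orthogonal projector onto $\ker\Phi(X_0)$. Replacing $\Phi$ by $\Pi\Phi\Pi$ preserves \eqref{eq:pair}, so we may assume $\Phi(X_0)=0$.

The set $\Omega$ lies in no hyperplane, by Step~1 of the proof of Lemma~\ref{lem:degree}. Neither does the hypersurface $\Theta$, whose normal is not locally constant. Hence the equation in \eqref{eq:pair} holds for all $X$ and $W$. Write
\[
\Phi(\diag(0,Y))=\Phi_0+\Phi_1(Y),\qquad\Psi(W)=\Psi_0+\Psi_1(W),
\]
with $\Phi_1,\Psi_1$ linear on $\R^{(n-2)\times(n-2)}$. The bilinear part of the equation is
\begin{equation}\label{eq:bilinear}
\ip{\Psi_1(W)}{\Phi_1(Y)}=-\ip WY .
\end{equation}

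Let $a,b\in\R^{n-2}$ be unit vectors, and let $U:=\diag(I_2,a)$ and $V:=\diag(I_2,b)$, both in $\R^{n\times3}$. For $0\ne R\in\R^{3\times2}$ put $X_R:=URR^\top V^\top/\|R\|^2$. Then $X_{R_0}=X_0$ for $R_0:=(\sqrt{\sigma_1}e_1,\sqrt{\sigma_2}e_2)$, and $X_R\in\Omega$ for $R$ near $R_0$. For each $\xi\in\R^N$, the function $R\mapsto\|R\|^2\,\xi^\top\Phi(X_R)\xi$ is therefore a quadratic form with a local minimum at $R_0$. Such a form is positive semidefinite. Taking $R=(e_3,0)$ gives
\begin{equation}\label{eq:psd}
\Phi_0+\Phi_1(ab^\top)\succeq0\qquad\text{for all unit vectors }a,b .
\end{equation}

Consider the set
\[
\mathcal F:=\{(a,b,W'):\|a\|=\|b\|=1,\ W'b=0,\ a^\top W'=0\}.
\]
It is a vector bundle over a product of two spheres of positive dimension, hence a connected analytic manifold. On a nonempty open subset of $\mathcal F$ we have $\|W'\|_{\op}<1$ and $ab^\top+W'\in\Theta$. There the two factors in
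\begin{equation}\label{eq:product}
\bigl(\Psi_0+\Psi_1(ab^\top+W')\bigr)\bigl(\Phi_0+\Phi_1(ab^\top)\bigr)
\end{equation}
are positive semidefinite and have inner product zero, so the product vanishes. By analyticity it vanishes on all of $\mathcal F$.

The part of \eqref{eq:product} that is linear in $W'$ gives $\Psi_1(W')(\Phi_0+\Phi_1(ab^\top))=0$. Replacing $a$ by $-a$ and adding, we get $\Psi_1(W')\Phi_0=0$. Every rank-one matrix occurs as such a $W'$, so $\Psi_1(W)\Phi_0=0$ for all $W$. By \eqref{eq:psd} applied to $\pm a$, the range of $\Phi_1(ab^\top)$ lies in the range of $\Phi_0$. Hence $\Psi_1(W)\Phi_1(ab^\top)=0$ for all $W$, which contradicts \eqref{eq:bilinear}.
\end{proof}

\begin{theorem}[Impossibility]\label{thm:kkt}
Let $n\ge5$. For every conic reformulation of $P=\delta_{\Bn}$, of any size, there is a $y$ with the following two properties.
\begin{enumerate}
\item The primal error bound fails at every point of $\mathcal V_y$, or the dual error bound fails at every point of $\Lambda_y$.
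\item KKT metric subregularity fails at every point of $\mathcal S_y$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:growth}(i) and (ii), it suffices to find $y$ for which one of $F_y,d_y$ has quadratic growth at none of its minimizers. Suppose that there is no such $y$. By Proposition~\ref{prop:growth}(iii), all the lifts $Q^P_w$ and $Q^D_x$ are then regular everywhere.

Apply Theorem~\ref{thm:section} and Proposition~\ref{prop:rigid}(i) to $Q^P_0$. We obtain a nonempty open set $\Omega\subset\Sigma_2$ and an affine map $s$ with $s(X)\in\mathcal U(X)$ on $\Omega$. Pick $X_0\in\Omega$, and change orthonormal bases so that $X_0=\diag(\sigma_1,\sigma_2,0,\dots,0)$.

We have $\widetilde W\in\partial P(X_0)$ if and only if $\|W\|_{\op}\le1$. Thus $\{(W,z):(\widetilde W,z)\in Q^D_{X_0}\}$ is a lift of the spectral norm ball, and it is regular everywhere. Since $n-2\ge3$, Theorem~\ref{thm:section} and Proposition~\ref{prop:rigid}(ii) give a nonempty open set $\Theta\subset\Sigma_{\op}$ and an affine map $s'$ with $s'(W)\in\mathcal Z(\widetilde W)$ on $\Theta$. By \eqref{eq:factor},
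\[
\ip{s'(W)}{M(X,s(X))}=1-\ip{\widetilde W}X\qquad\text{for }X\in\Omega,\ W\in\Theta .
\]

The equations in $K$ contribute nothing to this inner product, so we discard them. The remaining cone $K_1\times\dots\times K_q$ is self-dual, and a linear isometry maps it into some $\Sym^N_+$. Indeed, place the blocks on the diagonal, and map a second-order block by $(t,\xi)\mapsto(tI+\sum_i\xi_iE_i)/\|I\|$, where the $E_i$ are anticommuting, traceless, symmetric orthogonal matrices. Composing $M(X,s(X))$ and $s'(W)$ with this isometry gives maps that satisfy \eqref{eq:pair}. This contradicts Lemma~\ref{lem:nofactor}.
\end{proof}

\begin{remark}[Each bound can be kept separately]\label{rem:dual}
The primal error bound can be kept by Theorem~\ref{thm:primal}(i). The standard reformulation \eqref{eq:standard} keeps the dual one. Its dual feasible points are parametrized linearly and injectively by the pairs $(W,t)$ with $\|W\|_{\op}\le t$, and $d_y=\frac12\|W-y\|^2+t$ up to a constant. If $(\bar W,\bar t)$ is the minimizer, then
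\[
d_y-d_y^\star\ge\tfrac12\|W-\bar W\|^2+(t-\|W\|_{\op}),\qquad
|t-\bar t|\le(t-\|W\|_{\op})+\|W-\bar W\| .
\]
So $d_y$ has quadratic growth, and the subgradient inequality gives the dual error bound.
\end{remark}

\section{Applications}\label{sec:app}

We apply the results to a standard recovery model, to other matrix functions, and to algorithms.

\subsection{Noiseless low-rank recovery}

Let $\mathcal B$ be a linear map on $\R^{n\times n}$, let $X_0\in\Sigma_r$, and consider
\begin{equation}\label{eq:recovery}
\min_X\ \tfrac12\|\mathcal BX-\mathcal BX_0\|^2\quad\text{subject to}\quad\|X\|_*\le1 .
\end{equation}
The usual recovery condition is that $\ker\mathcal B$ meets the tangent cone of $\Bn$ at $X_0$ only at the origin. It holds with high probability once the number of Gaussian measurements exceeds a constant multiple of $rn$~\cite{CRPW}.

\begin{proposition}\label{prop:recovery}
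Let $2\le r<n$, and fix a conic reformulation of $\delta_{\Bn}$ of size less than $2^n$. For almost every $X_0\in\Sigma_r$ and every $\mathcal B$ satisfying the recovery condition, the following hold.
\begin{enumerate}
\item Problem \eqref{eq:recovery}, written with $A=I$, satisfies the primal error bound and KKT metric subregularity.
\item Its reformulation violates the primal error bound at every solution.
\end{enumerate}
\end{proposition}

\begin{proof}
The recovery condition gives quadratic growth of \eqref{eq:recovery} at its unique solution $X_0$. This implies the primal error bound~\cite[Corollary~3.6]{DL}, and hence KKT metric subregularity~\cite[Section~3.3]{LiLi}.

The reformulated problem has solution set $\{X_0\}\times\mathcal U(X_0)$ and optimal value zero. On $Q^P_0$ its objective is $O(\|X-X_0\|^2)$. The proofs of Proposition~\ref{prop:growth}(i) and (iii) therefore apply unchanged, and an error bound would make $Q_0^P$ regular at $X_0$. By the proof of Theorem~\ref{thm:primal}(ii), this is false for almost every $X_0$.
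\end{proof}

\subsection{Spectral penalties and rotation matrices}

The SLOPE penalty is polyhedral, so its linear reformulations keep all error bounds. Its matrix analogue
\[
P_\lambda(X):=\sum_{i=1}^n\lambda_i\sigma_i(X),\qquad\lambda_1\ge\dots\ge\lambda_n\ge0,\quad\lambda_1>0,
\]
behaves differently. This family includes the Ky Fan norms.

\begin{proposition}\label{prop:penalty}
Let $n\ge3$.
\begin{enumerate}
\item The function $P_\lambda$ has a conic reformulation of block size less than $2^{n-1}$ that satisfies the dual error bound for all $y$ only if $\lambda_1=\dots=\lambda_n$. If the weights are equal, size $2n$ suffices for that bound.
\item A conic reformulation of $\|\cdot\|_{\op}$ that satisfies the dual error bound for all $y$ has size at least $2^n$. If $n\ge5$, the conclusion of Theorem~\ref{thm:kkt} holds for $P=\|\cdot\|_{\op}$.
\end{enumerate}
\end{proposition}

\begin{proof}
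By Proposition~\ref{prop:growth}, the dual error bound for all $y$ makes $Q^D_0$ an everywhere regular lift of $\partial P(0)$.

(i) The set $\partial P_\lambda(0)$ is given by $\sum_{i\le k}\sigma_i(W)\le\sum_{i\le k}\lambda_i$ for $k=1,\dots,n$. Put $\rho:=\sum_i\lambda_i$. If the weights are not all equal, the inequalities with $k<n$ are strict at $\rho I/n$, and Corollary~\ref{cor:size}(ii) applies. If they are equal, minimize $\frac{\lambda_1}2(\tr Y_1+\tr Y_2)$ subject to the matrix inequality in \eqref{eq:standard}. The diagonal blocks of a dual feasible matrix are then fixed, so $d_y$ is strongly convex.

(ii) Here $\partial P(0)=\Bn$, and Corollary~\ref{cor:size}(i) gives the size bound. Since $P^*=\delta_{\Bn}$ and \eqref{eq:factor} is symmetric, the proof of Theorem~\ref{thm:kkt} applies with $Q^D_0$ and $Q^P_{X_0}$ in place of $Q^P_0$ and $Q^D_{X_0}$.
\end{proof}

\begin{example}[Rotation matrices]
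Let $n\ge3$. By \cite[Proposition~4.7]{SPW}, $\conv SO(n)$ consists of the matrices with $\|X\|_{\op}\le1$ and $\ip OX\le n-2$ for all orthogonal $O$ of determinant $-1$. For any such $O$, it coincides with $(n-2)\Bn$ near $\frac{n-2}nO$. By Proposition~\ref{prop:growth} and Corollary~\ref{cor:size}(ii), a conic reformulation of its indicator that keeps the primal error bound for all $y$ has block size at least $2^{n-1}$. The description in \cite[Theorem~1.3]{SPW} has no auxiliary variables and attains this value.
\end{example}

\subsection{Linear convergence of primal--dual methods}

For a symmetric positive definite operator $H$, let $J_y:=(H+\mathcal T_y)^{-1}H$. Iterations of this form include the proximal method of multipliers and, under the usual strict stepsize condition, the primal--dual hybrid gradient method~\cite{HeYuan}.

\begin{corollary}
Let $n\ge5$, fix a conic reformulation of $\delta_{\Bn}$, and let $y$ be as in Theorem~\ref{thm:kkt}. There are no $H\succ0$, $\beta>0$, $\rho\in(0,1)$ and $\bar\omega\in\mathcal S_y$ such that
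\[
\dist(J_y^k\omega,\mathcal S_y)\le\beta\rho^k\dist(\omega,\mathcal S_y)\qquad\text{for all }k\text{ and all }\omega\text{ near }\bar\omega .
\]
\end{corollary}

\begin{proof}
Suppose that the estimate holds. Measure distances in the norm defined by $H$, in which $J_y$ is nonexpansive; this changes only $\beta$. Fix $k$ with $\beta\rho^k\le\frac12$. For $e\in\mathcal T_y(\omega)$ we have $\omega=J_y(\omega+H^{-1}e)$. Hence, near $\bar\omega$,
\[
\dist(\omega,\mathcal S_y)\le2\|\omega-J_y^k\omega\|_H\le2k\|\omega-J_y\omega\|_H\le2k\|H^{-1}e\|_H .
\]
This is KKT metric subregularity at $\bar\omega$, contrary to Theorem~\ref{thm:kkt}.
\end{proof}

Table~\ref{tab:summary} collects the conclusions for the nuclear norm ball.

\begin{table}[ht]
\centering
\caption{Properties that hold for all data in the projection onto $\Bn$, for $n\ge5$.}
\label{tab:summary}
\begin{tabular}{lcccc}
\toprule
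Formulation & Size & Primal bound & Dual bound & KKT subregularity\\
\midrule
Original, $A=I$ \cite[Section~4.2]{LiLi} & -- & yes & yes & yes\\
Standard lift \eqref{eq:standard} & $2n$ & no & yes & no\\
Matrix inequalities of \cite{SPW} & $2^n$ & yes & no & no\\
Any conic reformulation & $<2^n$ & no & possible & no\\
Any conic reformulation & any & \multicolumn{2}{c}{at most one of the two} & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The error bounds of a convex composite problem need not be recoverable after conic reformulation. For the nuclear norm ball, keeping the primal error bound for all data takes size exactly $2^n$ when $n\ge3$. Keeping KKT metric subregularity for all data is impossible when $n\ge5$. Thus a solver that handles this constraint directly has a regularity guarantee that no data-independent reformulation by linear, second-order cone and semidefinite constraints can provide.

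These results do not exclude error bounds for almost all data, nor linear convergence of methods that do not rely on KKT metric subregularity. We have not decided whether Theorem~\ref{thm:kkt} holds for $n=3$ or $n=4$.

\appendix

\section{Proofs in Section~\ref{sec:prelim}}\label{app:A}

\begin{proof}[Proof of Proposition~\ref{prop:lifts}]
Since $x=\prox_P(y)$, minimizing first over $u$ gives $\mathcal V_y=\{x\}\times\mathcal U(x)$. Fix $\bar v\in\mathcal V_y$. The pair $(\bar v,z)$ lies in $\mathcal S_y$ if and only if $z\in K^*$, $\ip z{M(\bar v)}=0$, and the affine function $c-\ip z{M(\cdot)}$ has gradient $(w,0)$. As $c(\bar v)=P(x)=\ip wx-P^*(w)$, this means $z\in\mathcal Z(w)$. So $\Lambda_y=\mathcal Z(w)$. By Assumption~\ref{ass:basic}, all the fibers of $Q^P_w$ and $Q^D_x$ are therefore nonempty.

If $M(v')\in K$, then $c(v')\ge P(x')\ge\ip w{x'}-P^*(w)$. Hence
\[
Q^P_w=\{v':M(v')\in K,\ c(v')=\ip w{x'}-P^*(w)\}.
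\]
Similarly,
\[
Q^D_x=\{(w',z'):z'\in K^*,\ c(v')-\ip{z'}{M(v')}=P(x)+\ip{w'}{x'-x}\text{ for all }v'\},
\]
because these conditions imply $w'\in\partial P(x)$. Both sets are described by the blocks of $K$ and affine equations.

On $Q^P_w$ we have $F_y(x',u')=\frac12\|x'-y\|^2+P(x')$ and $P(x')=P(x)+\ip w{x'-x}$. On $Q^D_x$ we have $d_y(z')=\frac12\|w'-y\|^2+P^*(w')-\frac12\|y\|^2$ and $P^*(w')=P^*(w)+\ip x{w'-w}$. Expanding the squares gives \eqref{eq:gaps}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
(i) If $e\in\partial F_y(v)$, then $v=\proj_{M^{-1}(K)}(v-\nabla f_y(v)+e)$, and so $\|r_P(v)\|\le\|e\|$. Thus both error bounds give $\dist(\cdot,\arg\min h)\le\kappa\dist(0,\partial h(\cdot))$ on a ball centered at a minimizer, with $h=F_y$ or $h=d_y$. For $p$ in this ball, $p^+:=\prox_{\kappa h}(p)$ lies in the ball, and $(p-p^+)/\kappa\in\partial h(p^+)$. Hence $\dist(p,\arg\min h)\le2\|p-p^+\|$ and
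\[
h(p)-\min h\ge h(p)-h(p^+)\ge\frac{\|p-p^+\|^2}\kappa\ge\frac{\dist(p,\arg\min h)^2}{4\kappa}.
\]

(ii) Let $\omega=(v,z)$ be near $(\bar v,\bar z)$, with $z\in K^*$, and put $\omega^+=(v^+,z^+):=(I+\mathcal T_y)^{-1}\omega$. The resolvent is nonexpansive, so subregularity applies at $\omega^+$ and gives $\dist(\omega,\mathcal S_y)\le(1+\kappa)\|\omega-\omega^+\|$. The inclusion $\omega-\omega^+\in\mathcal T_y(\omega^+)$ also gives
\[
\ell_y(v,z^+)\ge\ell_y(\omega^+)+\|v-v^+\|^2,\qquad
\ell_y(v^+,z)\le\ell_y(\omega^+)-\|z-z^+\|^2 .
\]
Therefore
\[
F_y(v)+d_y(z)\ge\ell_y(v,z^+)-\ell_y(v^+,z)\ge(1+\kappa)^{-2}\dist(\omega,\mathcal S_y)^2 .
\]
Take $z=\bar z$ or $v=\bar v$.

(iii) Let $v'=(x',u')\in Q^P_w$. For small $t>0$, apply quadratic growth and \eqref{eq:gaps} at the point $\bar v+t(v'-\bar v)\in Q^P_w$. This gives
\[
\mu t^2\dist(u',\aff\mathcal U(x))^2\le\tfrac12t^2\|x'-x\|^2,
\]
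which is \eqref{eq:regular}. The dual case is identical.
\end{proof}

\section{Proofs in Section~\ref{sec:main}}\label{app:B}

In both parts of the proof of Proposition~\ref{prop:rigid}, $\phi$ is a flex over $\Omega$ and we write $\alpha_X^\pm=\ip{A_X^\pm}\cdot+\tau_X^\pm$. The matrices $A_X^\pm$ are bounded. So are the numbers $\tau_X^\pm$, because $\Omega$ is bounded and $\phi$ is bounded on it.

\begin{proof}[Proof of Proposition~\ref{prop:rigid}(i)]
For $k\ge2$, let $\mathcal N_k:=\{(a,b)\in\R^k\times\R^k:\|a\|=\|b\|\ne0\}$. We use the following fact twice.
\begin{quote}
($\ast$) A quadratic form that vanishes on a nonempty open subset of $\mathcal N_k$ is a multiple of $\|a\|^2-\|b\|^2$.
\end{quote}
Indeed, the form vanishes on the whole connected analytic manifold $\mathcal N_k$. Changing the sign of $b$ shows that it has no mixed terms. Its two remaining parts are then opposite constants on the unit sphere.

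\emph{Step 1: a function of two vectors.} For nonzero $a,b\in\R^n$, put
\[
\psi(a,b):=\|a\|\|b\|\,\phi\Bigl(\frac{ab^\top}{\|a\|\|b\|}\Bigr),\qquad
\psi_X^\pm(a,b):=a^\top A_X^\pm b+\tau_X^\pm\|a\|\|b\| .
\]
Then $\psi_X^-\le\psi\le\psi_X^+$. For $X\in\Omega$ with thin singular value decomposition $U\diag(\sigma)V^\top$, let $E_X:=\{(U\xi,V\xi):\xi\in\R^r\}$. This subspace depends continuously on $X$.

If $\|\xi\|=1$, then $X=\epsilon\,U\xi\xi^\top V^\top+(1-\epsilon)X'$ with $X'\in\Bn$ for small $\epsilon>0$. The affine function $\alpha_X^+-\alpha_X^-$ is nonnegative on $\Bn$ and zero at $X$, so it is zero at $U\xi\xi^\top V^\top$. Hence $\psi_X^-=\psi_X^+$ on $E_X\setminus\{0\}$. At these points $\psi$ lies between two smooth functions that touch, so it is differentiable, with
\[
\nabla\psi(a,b)=\bigl(A_X^+b+\tau_X^+a,\ (A_X^+)^\top a+\tau_X^+b\bigr).
\]
In particular $\nabla\psi$ is linear on each $E_X$.

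Moreover, $\nabla\psi$ is continuous on $\bigcup_{X\in\Omega}E_X\setminus\{0\}$. To see this, let $\zeta_i\to\zeta$ in this set, with $\zeta_i\in E_{X_i}$. Any limit point of the coefficients of $\psi^+_{X_i}$ defines a smooth majorant of $\psi$ that touches it at $\zeta$. Its gradient there must be $\nabla\psi(\zeta)$.

\emph{Step 2: $\nabla\psi$ is locally linear on $\mathcal N_n$.} After a change of orthonormal bases, $\Omega$ contains a matrix $X_0=\diag(\sigma_1,\dots,\sigma_r,0,\dots,0)$. Call a two-dimensional subspace \emph{null} if $\|a\|=\|b\|$ on it. Since $r\ge2$, the null plane $E_0$ spanned by $(e_1,e_1)$ and $(e_2,e_2)$ lies in $E_{X_0}$. The compact group $O(n)\times O(n)$ acts transitively on null planes. So every null plane near $E_0$ is $gE_0$ for some $g$ near the identity, and it lies in $E_{gX_0}$ with $gX_0\in\Omega$. Thus $\nabla\psi$ is linear on every null plane near $E_0$.

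For $\xi=(a',b')\in\R^{n-1}\times\R^{n-1}$, put $q(\xi):=\|a'\|^2-\|b'\|^2$ and
\[
\zeta(\xi):=\Bigl(\bigl(1-\tfrac14q(\xi),\,a'\bigr),\ \bigl(1+\tfrac14q(\xi),\,b'\bigr)\Bigr).
\]
This parametrizes the slice $a_1+b_1=2$ of $\mathcal N_n$. If $\eta\in\mathcal N_{n-1}$, then $t\mapsto\zeta(\xi+t\eta)$ is affine, and its image spans a null plane. For $\xi=0$ and $\eta=\eta_0:=(e_1,e_1)$ this plane is $E_0$.

Let $h$ be a component of $\nabla\psi\circ\zeta$. On a small ball around $0$, the function $h$ is continuous, and it is affine in every direction $\eta\in\mathcal N_{n-1}$ near $\eta_0$. So $\partial_\eta^2h=0$ as a distribution for these $\eta$. Pair this equation with test functions and apply ($\ast$) with $k=n-1\ge2$. We find that $\partial_i\partial_jh=0$ for $i\ne j$, and that $\partial_i^2h=\pm\chi$ for a single distribution $\chi$, with the signs of $q$. Given $j$, choose $i\ne j$; then $\partial_j\chi=\pm\partial_i(\partial_i\partial_jh)=0$. So $\chi$ is constant, and $h$ is a linear combination of $1$, the coordinates of $\xi$, and $q(\xi)$. Each of these is a linear function of $\zeta(\xi)$. By homogeneity, there are matrices $H_{ij}$ such that
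\[
\nabla\psi(a,b)=(H_{11}a+H_{12}b,\ H_{21}a+H_{22}b)
\]
on an open neighborhood $\mathcal O$ of $(e_1,e_1)$ in $\mathcal N_n$.

\emph{Step 3: $\phi$ is affine.} The function $\psi$ is positively homogeneous of degree one in $a$ and in $b$ separately. By Euler's identity,
\[
\psi(a,b)=a^\top(H_{11}a+H_{12}b)=b^\top(H_{21}a+H_{22}b)\qquad\text{on }\mathcal O .
\]
Apply ($\ast$) to the difference of the two quadratic forms. It shows that $a^\top H_{11}a=\tau\|a\|^2$ for some $\tau$. Thus $\psi(a,b)=\tau\|a\|^2+a^\top H_{12}b$ on $\mathcal O$.

For $X\in\Omega$ near $X_0$, the subspace $E_X$ meets $\mathcal O$ in a nonempty relatively open set. The restriction of $\psi_X^+$ to $E_X$ is a quadratic form, so it equals $\tau\|a\|^2+a^\top H_{12}b$ on all of $E_X$. Evaluate this identity at the singular pairs of $X$, and sum with the weights $\sigma_i(X)$. The result is $\phi(X)=\alpha_X^+(X)=\tau+\ip{H_{12}}X$.
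\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}(ii)]
Let $\gamma$ be the nuclear norm or the spectral norm, according to the case. It is smooth on the open cone generated by $\Omega$. Let $D$ be an open ball in this cone, and put $\psi(X):=\gamma(X)\phi(X/\gamma(X))$ on $D$. We use the inequalities defining a flex only on $\Omega$.

\emph{Step 1: $\nabla\psi$ is a function of $\nabla\gamma$.} At each point of $D$, the function $\psi$ is touched from above and from below by functions $\ip{A}\cdot+\tau\gamma$ with $|\tau|\le\mu$, for a fixed $\mu>0$. Hence $h_\pm:=\mu\gamma\pm\psi$ are suprema of convex functions, and so are convex on $D$. Their sum is smooth, so each is also locally semiconcave. Therefore each has a locally Lipschitz gradient.

Suppose $\nabla\gamma(X')=\nabla\gamma(X)$. The two functions $h_\pm-\ip{\nabla h_\pm(X)}\cdot$ are minimized at $X$, and their sum is minimized at $X'$. So both are minimized at $X'$, and $\nabla\psi(X')=\nabla\psi(X)$.

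\emph{Step 2: the Hessian of $\gamma$.} The gradient $\nabla\gamma$ takes values in a manifold $\mathcal G$. It is $O(n)$ for the nuclear norm, and the set of rank-one matrices of norm one for the spectral norm. Fix $G\in\nabla\gamma(D)$, let $T$ be the tangent space of $\mathcal G$ at $G$, and let $\Pi_T$ be the orthogonal projector onto $T$. The level set $\{X\in D:\nabla\gamma(X)=G\}$ is open in a linear space $\mathcal L$. On this level set $\nabla^2\gamma(X)=L_X^{-1}\Pi_T$, where $L_X$ is a symmetric operator on $T$ that depends linearly on $X\in\mathcal L$. In suitable orthonormal bases these objects are as follows.
\begin{itemize}
\item For the nuclear norm, $G=I$, $\mathcal L=\Sym^n$, $T$ is the space of skew-symmetric matrices, and $L_X\Delta=\frac12(X\Delta+\Delta X)$. This follows by differentiating the polar decomposition.
\item For the spectral norm, $G=e_1e_1^\top$ and $\mathcal L=\{\diag(t,W)\}$. The space $T$ consists of the matrices $\left(\begin{smallmatrix}0&b^\top\\a&0\end{smallmatrix}\right)$ with $a,b\in\R^{n-1}$, and $L_X(a,b)=(ta-Wb,\ tb-W^\top a)$. This follows by differentiating the equations of the top singular pair.
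\end{itemize}
In particular $\nabla\gamma:D\to\mathcal G$ is a submersion. By Step~1, $\nabla\psi=\vartheta\circ\nabla\gamma$ for a map $\vartheta$ on the connected open set $\nabla\gamma(D)\subset\mathcal G$. Smooth local sections of the submersion show that $\vartheta$ is locally Lipschitz.

\emph{Step 3: the derivative of $\vartheta$ is scalar.} By Rademacher's theorem, $B:=D\vartheta(G)$ exists for almost every $G$. For every $X$ in the level set of such a $G$, the operator $BL_X^{-1}\Pi_T$ is the derivative of $\nabla\psi$ at $X$, so it is symmetric. It follows that $B$ maps $T$ into $T$ and that $L_XB=B^\top L_X$. By linearity this holds for all $X\in\mathcal L$. Since $L_G$ is the identity, $B$ is symmetric and commutes with every $L_X$. Hence an eigenvector of some $L_X$ for a simple eigenvalue is an eigenvector of $B$.

For the nuclear norm, this applies to $pq^\top-qp^\top$ for all orthonormal $p,q$: choose $X$ with eigenvectors $p,q$ and with distinct pairwise sums of eigenvalues. For the spectral norm, it applies to $(a,b)$ for all unit vectors $a,b$: choose $X=\diag(0,ab^\top)$. As $n\ge3$, each of these two families is connected and spans $T$. A connected family of eigenvectors has a single eigenvalue. Thus $B=\tau(G)I$.

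\emph{Step 4: the scalar is constant.} In a chart of $\mathcal G$ we have $\partial_i\vartheta=\tau\,\partial_iG$ almost everywhere, with $\tau$ locally bounded. Differentiating in the sense of distributions gives $\partial_j\tau\,\partial_iG=\partial_i\tau\,\partial_jG$. The smooth fields $\partial_iG$ are linearly independent and $\dim\mathcal G\ge2$, so $\tau$ is constant. Hence $\nabla\psi=\tau\nabla\gamma+A$ on $D$ for a fixed matrix $A$. Euler's identity gives $\psi=\tau\gamma+\ip A\cdot$. Therefore $\phi=\tau+\ip A\cdot$ on the open set $\{X/\gamma(X):X\in D\}\subset\Omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
\emph{Step 1: polynomials vanishing on $\Gamma$.} Let $p\ne0$ be such a polynomial. We claim that $p$ has an irreducible factor of degree at least $2^{n-1}$, and that $\deg p\ge2^n$ if $r<n$. In particular, $\Omega$ lies in no hyperplane.

Write a point of $\Omega$ as $O_0S_0$, with $O_0$ orthogonal and $S_0\succeq0$. There is a neighborhood $\mathcal W$ of $S_0$, among the positive semidefinite matrices of rank $r$ and trace one, such that $O\mathcal W\subset\Omega$ for all orthogonal $O$ near $O_0$. Then $O\conv\mathcal W\subset\Gamma$.

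If $G\in\Sym^n$ is orthogonal to $\mathcal W$, the quadratic form $R\mapsto\tr(R^\top GR)$ vanishes on an open subset of $\R^{n\times r}$, so $G=0$. Hence $\conv\mathcal W$ has interior in the hyperplane $\tr S=1$. It follows that $p(OS)$ vanishes on a nonempty open subset of the connected analytic manifold
\[
\{O\in O(n):\det O=\det O_0\}\times\{S\in\Sym^n:\tr S=1\},
\]
and therefore on all of it. Analytic functions on this manifold form an integral domain, so the same is true of an irreducible factor $p_0$ of $p$.

Every matrix is $U\diag(t)V^\top$ with $U,V\in SO(n)$ and $t\in\R^n$. Choose $U,V$ so that the polynomial $t\mapsto p_0(U\diag(t)V^\top)$ is nonzero. For a sign vector $\epsilon$,
\[
U\diag(t)V^\top=\bigl(U\diag(\epsilon)V^\top\bigr)\bigl(V\diag(\epsilon_1t_1,\dots,\epsilon_nt_n)V^\top\bigr).
\]
So this polynomial vanishes on the $2^{n-1}$ hyperplanes $\sum_i\epsilon_it_i=1$ with $\prod_i\epsilon_i=\det O_0$, and $\deg p_0\ge2^{n-1}$. If $r<n$, then $O_0$ can be chosen with either determinant. The same argument applied to $p$ then gives $2^n$ hyperplanes.

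\emph{Step 2: determinants.} Write $C'=\Phi^{-1}(K)$. By Step~1, $C'$ has nonempty interior, so the equations in $K$ hold identically. Let $F_i$ be the smallest face of $K_i$ that contains the $i$th component $\Phi_i(C')$. Then $\Phi_i$ takes all its values in the span of $F_i$, and $\Phi_i(C')$ meets $\ri F_i$.

The face $F_i$ is a semidefinite cone, a second-order cone, a ray or $\{0\}$. In each case there is a polynomial of degree at most $N_i$ on its span that is positive on $\ri F_i$ and zero on the relative boundary. Let $p_i\ne0$ be its composition with $\Phi_i$. A point of $C'$ at which no $p_i$ vanishes is interior to $C'$. Hence $\prod_ip_i$ vanishes on $\Gamma$, and Step~1 gives both bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
A second-order cone is the solution set of a linear matrix inequality. After restricting to a face of the semidefinite cone, we may therefore write $Q=\{v\in\aff Q:\Phi(v)\succeq0\}$, with $\Phi$ affine and $\Phi(\hat v)\succ0$ for some $\hat v\in Q$.

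Choose $u_0\in\ri Q(x)$, put $v_0:=(x,u_0)$ and $H:=\aff Q(x)-u_0$, and let $\Pi$ be the orthogonal projector onto $H^\perp$. Since \eqref{eq:regular} fails, there are $(x^k,u^k)\in Q$ with
\[
\rho_k:=\|\Pi(u^k-u_0)\|>k\|x^k-x\| .
\]
The tangent cone of $Q$ at $v_0$ is closed and convex, and it contains $Q-v_0$ and $\{0\}\times H$. So it contains the vectors $(x^k-x,\Pi(u^k-u_0))/\rho_k$, and also a limit point $h=(0,g)$ of them, where $g\perp H$ is a unit vector.

The derivative of $\Phi$ in the tangent direction $h$ is positive semidefinite on $\ker\Phi(v_0)$. Taking a Schur complement gives $\Phi(v_0+th)\succeq-\beta_1t^2I$ for some $\beta_1$ and all small $t>0$. For a sufficiently large $\beta_2$ and small $t$, it follows that
\[
v_t:=(1-\beta_2t^2)(v_0+th)+\beta_2t^2\hat v\in Q .
\]
Since $v_t=v_0+t(0,g)+O(t^2)$, these points have the required properties.
\end{proof}

\end{document}
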